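\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rank}{\mathsf{rank}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Matroid Intersection in $\tO(n^{3/5})$ Rounds of Independence Queries\\ via Price Collapsing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many adaptive rounds of independence queries are needed to find a largest common independent set, of size $r$, in two matroids on $n$ elements. The best known bound is $\tO(n^{1/3}r^{4/9})\le\tO(n^{7/9})$. It comes from running the auction algorithm of Blikstad and Tu, which originally took $\tO(n^{5/6})$ rounds, with the basis algorithm of Khanna, Putterman, and Song. We replace the auction by an accelerated price update whose basis computations get cheaper as the solution approaches optimality. This gives randomized algorithms for:
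\begin{itemize}
\item exact matroid intersection in $\tO((nr)^{3/10})\le\tO(n^{3/5})$ rounds, and additive error $\eps n$ in $\tO(n^{1/3}/\eps^{2/3})$ rounds;
\item exact weighted matroid intersection in $\tO(n^{7/11}\log W)$ rounds, for integer weights bounded by $W$.
\end{itemize}
Both exact exponents are below the $2/3$ that Blikstad and Tu obtain with the stronger rank oracle.
\end{abstract}

\section{Introduction}

\paragraph{Matroid Intersection.}
The input to matroid intersection is a pair of matroids $\M_1,\M_2$ on a set $V$ of $n$ elements, and the output is a largest set that is independent in both. We write $r$ for its size. Bipartite matching, arborescences, and packing spanning trees are all special cases. In the weighted version the elements carry integer weights of absolute value at most $W$, where $W\ge2$, and we ask for a heaviest common independent set.

\paragraph{Oracles and Parallel Algorithms.}
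An \emph{independence} query asks whether a given set is independent, and a \emph{rank} query asks for its rank. A parallel algorithm works in \emph{rounds}, each consisting of polynomially many simultaneous queries, and its cost is the number of rounds. The two oracles differ sharply in this model. One round of rank queries finds a basis of a matroid, whereas $\tilde\Omega(n^{1/3})$ rounds of independence queries can be necessary~\cite{KUW}.\footnote{The notations $\tO$ and $\tilde\Omega$ suppress powers of $\log n$. ``With high probability'' means with probability at least $1-1/n$.} All algorithms in this paper use only independence queries.

Blikstad and Tu~\cite{BT} showed that $O(nr/k^2)$ successive maximum-weight basis computations give a common independent set of size $r-k$. The remaining $k$ augmentations take one round each. If a basis costs $\tO(r^\gamma)$ rounds, the best choice of $k$ gives $\tO(n^{1/3}r^{(1+\gamma)/3})$ rounds in total. They used $\gamma=1/2$. Khanna, Putterman, and Song have since lowered $\gamma$ to $7/15$~\cite{KPS1}, $3/7$~\cite{KPS2}, and $1/3$~\cite{KPS3}. The exponent of $n$ for matroid intersection thus went from $5/6$ to $37/45$, $17/21$, and $7/9$. By the lower bound above, no better basis algorithm can take it further.

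\paragraph{A Price-Collapsing Algorithm.}
We start from bases $B_1$ of $\M_1$ and $B_2$ of $\M_2$ that disagree on at most $2k$ elements, and reduce the disagreement to $k$. As in an auction, each element has a price that counts positively in $\M_1$ and negatively in $\M_2$. Random noise on the weights makes the dual objective smooth, so accelerated gradient descent finds good prices in $\tO(\sqrt{nr}/k)$ steps. If every step computed its bases from scratch, this would lead to $\tO(n^{2/3})$ rounds.

Our main idea makes the cost of a step depend on $k$ instead of $r$. A maximum-weight basis is determined by the ranks of the level sets of the weights, and such a rank is cheap to compute when $B_i$ almost spans the level set. We show that the price levels at which $B_i$ falls short by much more than $k$ can be cut out of the price axis, and that doing so only improves the objective. We call this a \emph{collapse}. Our noise has exponential tails, so the next gradient step increases the shortfall by at most a constant factor. Every step then needs bases only in minors of rank $\tO(k)$, and takes $\tO(k^{1/3})$ rounds.

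The descent produces a fractional solution. To round it, we repeat the descent with less and less noise and with small random tie-breaking weights. After polylogarithmically many repetitions the remaining ties form a forest, along which the sampled bases can be glued together without queries.

\paragraph{Our Results.}
Balancing $\sqrt{nr}/k^{2/3}$ against $k$ gives our main theorem.

\begin{theorem}\label{thm:exact}
Matroid intersection can be solved by a randomized algorithm that is always correct and, with high probability, uses $\tO((nr)^{3/10})$ rounds of independence queries.
\end{theorem}

Stopping early gives an approximation algorithm. The corresponding bound from~\cite{BT,KPS3} is $\tO(n^{1/3}/\eps^2)$.

\begin{theorem}\label{thm:approx}
For every $\eps\in(0,1)$, a common independent set of size at least $r-\eps n$ can be found with high probability in $\tO(n^{1/3}/\eps^{2/3})$ rounds of independence queries.
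\end{theorem}

We do not know how to collapse prices in the presence of input weights. In that case we show instead that the bases change slowly along the descent. The exponent is $7/11$, compared with the previous $7/9$.

\begin{theorem}\label{thm:weighted}
Weighted matroid intersection can be solved with high probability in $\tO((nr)^{7/22}\log W)$ rounds of independence queries.
\end{theorem}

\begin{remark}
The theorems bound the number of query rounds. Between rounds we compute with real numbers, and we make no claim about the depth of that computation. The number of queries in a round is a large polynomial. The original algorithms of~\cite{BT} are deterministic and lighter in both respects.
\end{remark}

\paragraph{Related Work.}
Blikstad~\cite{Bli} gave the first algorithms with a sublinear number of rounds, and a lower bound of $\tilde\Omega(n^{1/3})$ rounds holds even for rank queries~\cite{CCK}. The sequential results of~\cite{BT} have been improved by Huang and Kobayashi~\cite{HK} and Terao~\cite{Ter}.

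Several of our tools are borrowed. Chakrabarty et al.~\cite{CLSSW} computed fractional solutions with the Frank--Wolfe method, and~\cite{BT} points to the lack of a rounding procedure as the obstacle to using them. Smoothing a linear optimization oracle by noise appears in~\cite{KV}. Randomized smoothing was combined with acceleration in~\cite{DBW} and used for parallel submodular minimization in~\cite{CGJS}. Our descent is a standard form of Nesterov's method~\cite{Nes,Tse}. The rounding adapts the girth-doubling argument of Fenner, Gurjar, and Thierauf~\cite{FGT}, which was brought to matroid intersection in~\cite{GT,GGR}. For weights we keep the scaling framework of~\cite{FZ,SI}, as used in~\cite{Tu,BT}.

\section{Preliminaries}

We identify a set with its indicator vector and write $w(S)=\ip{w}{S}$. We assume that $r\ge1$ and that $n$ exceeds a sufficiently large constant. See~\cite{Sch} for standard facts on matroids and their restrictions, contractions, and truncations. An independence query to the contraction by a known independent set is one query to the original matroid.

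\paragraph{Maximum-Weight Bases.}
For a matroid $\M$ and $w\in\R^V$, let $f(w)$ be the largest weight of a basis. The \emph{level sets} of $w$ are the sets $U_\theta=\{e:w(e)\ge\theta\}$. The greedy algorithm gives the following.

\begin{fact}\label{fact:greedy}
(a) A basis $S$ is $w$-maximum if and only if $|S\cap U_\theta|=\rank(U_\theta)$ for all $\theta$. Consequently, every basis $B$ satisfies
\[ f(w)-w(B)=\int_{\R}\big(\rank(U_\theta)-|B\cap U_\theta|\big)\,d\theta. \]
(b) For distinct weights the maximum basis is unique. If only $w(e)$ varies, this basis changes at no more than one value of $w(e)$, and then by a single exchange.
\end{fact}

The next bound is due to Khanna, Putterman, and Song. Appendix~\ref{app:basis} contains a proof, so that our results can be checked without it.

\begin{lemma}[\cite{KPS3}]\label{lem:basis}
Fix a constant $c$. A basis of a matroid with $m\le n$ elements can be found by an algorithm that is always correct, asks $\mathrm{poly}(n)$ queries per round, and stops within $O(m^{1/3}\log^2n)$ rounds with probability $1-n^{-c}$.
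\end{lemma}

We call this algorithm polynomially many times, and take $c$ large enough for a union bound.

\begin{lemma}\label{lem:warm}
Suppose we are given distinct weights $w$ and an independent set $B$ with $\rank(U)-|B\cap U|\le d$ for every level set $U$. Then the $w$-maximum basis can be found in $\tO((d+1)^{1/3})$ rounds, without knowledge of $d$.
\end{lemma}
\begin{proof}
It suffices to find the ranks of the $n$ nonempty level sets, which we treat in parallel. For a level set $U$, restrict to $U$ and contract $B\cap U$. This minor has rank at most $d$. Place its elements at the leaves of a balanced binary tree. Working upwards, compute at each node a basis of the union of its children's sets. Each call to Lemma~\ref{lem:basis} involves at most $2d+2$ elements, and the root obtains a basis of the minor.
\end{proof}

\paragraph{Augmentation.}
The exchange graph can be built in one round. This has two standard consequences; see~\cite[Section~2 and Appendix~C]{BT} and~\cite[Lemma~3.3]{Tu}.

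\begin{fact}\label{fact:augment}
(a) One round suffices to enlarge a common independent set by one element or to certify that it is a largest one.
(b) Suppose that $\M_1,\M_2$ have a common basis, that $S_i$ is a $w_i$-maximum basis of $\M_i$, and that $S_1\ne S_2$. One round suffices to find weights $w_i'$ with $w_1'+w_2'=w_1+w_2$ and $w_i'$-maximum bases $S_i'$ with $|S_1'\cap S_2'|>|S_1\cap S_2|$.
\end{fact}

\paragraph{Submodular Functions.}
We need two known facts about random sets; the second is from~\cite{CVZ}.

\begin{fact}\label{fact:submod}
Let $\phi$ be monotone and submodular, with $\phi(\emptyset)=0$ and marginal values at most $1$.
(a) If $X$ keeps each element of a set $A$ independently with probability $p$, then $\E\phi(X)\ge p\,\phi(A)$.
(b) If $X$ contains the elements independently, with arbitrary probabilities, then $\E\exp(\lambda\phi(X))\le\exp\big((\exp(\lambda)-1)\E\phi(X)\big)$ for all $\lambda\ge0$.
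\end{fact}
\begin{proof}
Reveal the elements in order, and write $\phi(X)=\sum_jY_j$ as a sum of marginal values. Part (a) follows term by term. For (b), $Y_1+\dots+Y_{j-1}$ is increasing in the first $j-1$ outcomes and $Y_j$ is decreasing in them. Harris's inequality gives $\E\exp(\lambda\phi(X))\le\prod_j\E\exp(\lambda Y_j)\le\prod_j(1+(\exp(\lambda)-1)\E Y_j)$.
\end{proof}

\section{The Price-Collapsing Algorithm}

Until Section~\ref{sec:final}, both matroids have rank $r$ and they have a common basis. Let $f_i$ be the function $f$ of $\M_i$. For a convex combination $x$ of bases of $\M_i$, put $\gap_i(w,x)=f_i(w)-\ip{w}{x}$. Changing $w$ by $\lambda$ in the $\ell_\infty$ norm changes the gap by at most $2r\lambda$.

\paragraph{Input and Parameters.}
Let $\Lambda=\ln(2n)$. The algorithm receives an integer $k\in[1,r]$, signs $\chi_1,\chi_2\in\{\pm1\}^V$, and weights $a_1,a_2\in\R^V$. We require that
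\begin{equation}\label{eq:promise}
\text{some common basis $S^*$ has $\gap_i(a_i,S^*)\le6r\Lambda$ for $i=1,2$.}
\end{equation}
The unweighted problem uses the \emph{anchored mode}. Here we also know bases $B_1,B_2$ with $|B_1\sd B_2|\le2k$. We set $\chi_i=+1$ on $B_i$ and $\chi_i=-1$ elsewhere, and take $a_i=\Lambda\chi_i$, so \eqref{eq:promise} holds automatically. The parameters are
\begin{gather*}
L=\lceil10\log_2n\rceil,\qquad J=L\lceil\log_2n\rceil+1,\qquad \kappa=\frac{k}{3J},\qquad G=16r\Lambda,\qquad R=\frac{3G}{\kappa},\\
\alpha=\frac{\kappa}{96\Lambda\sqrt{nr}},\qquad \mu=32\alpha^2,\qquad T=\Big\lceil\frac{5\ln n}{\alpha}\Big\rceil,\qquad \delta=n^{-5},\qquad N=n^{13}.
\end{gather*}
They satisfy
\begin{equation}\label{eq:params}
\alpha\le\tfrac12,\qquad 2\alpha R\le1,\qquad \mu nR\le\kappa,\qquad R=\tO(n),\qquad 1/\mu=\tO(n^2),\qquad T=\tO(\sqrt{nr}/k).
\end{equation}

\paragraph{Noisy Weights.}
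A \emph{noise vector} $\xi\in[0,\Lambda]^V$ has independent coordinates with density $\exp(-t)/(1-\exp(-\Lambda))\le2$. Let $s_1=1$ and $s_2=-1$. At prices $y\in\R^V$, the weights in $\M_i$ are
\[ w_i^y(e)=a_i(e)+s_iy(e)-\chi_i(e)\xi(e). \]
They are almost surely distinct. Let $S_i(y)$ be the $w_i^y$-maximum basis. A \emph{batch at $y$} computes $S_1(y)$ and $S_2(y)$ for $N$ fresh noise vectors. We write $\bar S_i(y)$ for the average of the $N$ bases of $\M_i$.

\paragraph{The Objective.}
The algorithm has $J$ \emph{stages}. A stage starts from prices $y_0$ and inherits an imbalance $b\in\R^V$. It approximately minimizes $F=H+\Psi$, where
\[ H(y)=\E\big[f_1(w_1^y)+f_2(w_2^y)\big]-\ip{b}{y},\qquad \Psi(y)=\frac\mu2\|y-y_0\|_2^2+\kappa\|y-y_0\|_\infty. \]
The function $H$ is convex, and $\nabla H(y)=\E[S_1(y)-S_2(y)]-b$. A small gradient therefore means that the stage adds little new imbalance. Let $Q=\{y:\|y-y_0\|_\infty\le R\}$. Algorithm~\ref{alg:main} gives the pseudocode. Its subroutines \textsc{Collapse} and \textsc{Glue} are defined in Sections~\ref{sec:collapse} and~\ref{sec:round}.

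\begin{algorithm}[ht]
\caption{Price-collapsing algorithm}\label{alg:main}
\DontPrintSemicolon
$y\gets0$ and $b\gets0$\;
\For{stage $j=0,\dots,J-1$}{
  \If{$j>0$}{
    draw $u_j$ uniformly from $[0,1]^V$\;
    $a_1\gets2a_1+\chi_1u_j$ (coordinatewise product), $a_2\gets2a_2$, and $y\gets2y$\label{line:double}\;
  }
  $y_0\gets y$ and $z\gets y$\;
  \For{$T$ steps}{
    $q\gets(1-\alpha)y+\alpha z$\;
    take a batch at $q$ and set $g\gets\bar S_1(q)-\bar S_2(q)-b$\;
    $z\gets\arg\min_{x\in Q}\ \ip{g}{x}+\Psi(x)+8\alpha\|x-z\|_2^2$\label{line:prox}\;
    $y\gets(1-\alpha)y+\alpha z$\label{line:move}\;
    \lIf{in anchored mode}{$y\gets\textsc{Collapse}(y)$}
  }
  take a batch at $y$ and set $b\gets\bar S_1(y)-\bar S_2(y)$\;
}
\Return \textsc{Glue} applied to the last batch\;
\end{algorithm}

By Hoeffding's inequality, a batch estimates $\nabla H$ to within $\delta$ in the $\ell_1$ norm, except with probability $\exp(-\Omega(n))$. We assume from now on that every batch does so. Our goal is to prove the following two lemmas.

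\begin{lemma}\label{lem:meta}
Let $a_1,a_2$ be input weights satisfying \eqref{eq:promise}. With probability $1-\tO(n^{-3})$, Algorithm~\ref{alg:main} returns weights $v_i$ and $v_i$-maximum bases $S_i$ of $\M_i$ such that $|S_1\sd S_2|\le k$ and $\|v_1+v_2-a_1-a_2\|_\infty\le2$.
\end{lemma}

\begin{lemma}\label{lem:rounds}
In anchored mode, with probability $1-\tO(n^{-3})$, Algorithm~\ref{alg:main} takes $\tO(\sqrt{nr}/k^{2/3})$ rounds.
\end{lemma}

\subsection{Collapsing the Prices}\label{sec:collapse}

This subsection concerns the anchored mode. The inequality $\chi_i(e)a_i(e)\ge\Lambda$ holds initially and is preserved by Line~\ref{line:double}. Hence $t_i(e):=\chi_i(e)a_i(e)-\xi(e)$ is nonnegative, and $w_i^y=s_iy+\chi_it_i$. For $\theta\in\R$ and $X\subseteq V$ define
\[ X_i(y,\theta)=\{e:\ t_i(e)<s_i\chi_i(e)(\theta-y(e))\},\qquad \rho_i(X)=\rank_i(B_i\sd X)-|B_i\setminus X|. \]
The set $U=B_i\sd X_i(y,\theta)$ contains every element of $w_i^y$-weight above $s_i\theta$ and none of weight below it. So $U$ is a level set, and $\rho_i(X_i(y,\theta))=\rank_i(U)-|B_i\cap U|$ is the quantity in Lemma~\ref{lem:warm}. The \emph{load} of $y$ at $\theta$ is
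\[ \ell_y(\theta)=\E\big[\rho_1(X_1(y,\theta))+\rho_2(X_2(y,\theta))\big]. \]
It is continuous in $\theta$, because the noise has a density. We call $y$ \emph{light} if $\ell_y(\theta)\le7k$ for all $\theta$. By Fact~\ref{fact:greedy}(a),
\begin{equation}\label{eq:integral}
H(y)=\int_\R\ell_y(\theta)\,d\theta+\ip{B_1-B_2-b}{y}+\text{a constant}.
\end{equation}
The rank axioms give three properties of $\rho_i$. It is monotone, with marginal values in $\{0,1\}$. It vanishes if $X\cap B_i$ or $X\setminus B_i$ is empty. It is submodular in each of these two parts when the other is held fixed.

The procedure $\textsc{Collapse}(y)$ takes a batch at $y$ and forms the empirical load $\hat\ell$. This needs no further queries, since $\rank_i(U)-|B_i\cap U|=|S_i(y)\cap U|-|B_i\cap U|$. The last expression is a signed sum of at most $2n$ indicators, each comparing a random variable with $\theta$. By the Dvoretzky--Kiefer--Wolfowitz inequality, $\sup_\theta|\hat\ell(\theta)-\ell_y(\theta)|\le1$ except with probability $\exp(-\Omega(n))$. We assume this too. Let
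\[ Z=\{\theta:\hat\ell(\theta)>6k\},\qquad \psi(\theta)=\theta-\mathrm{length}\big(Z\cap(-\infty,\theta]\big). \]
The set $Z$ is a finite union of bounded intervals, and $\psi$ shrinks each of them to a point. The procedure returns $\psi(y)$, with $\psi$ applied to each coordinate.

\begin{lemma}\label{lem:collapse}
If $\|b\|_1\le k$ and $F(y)\le\inf H+3G$, then $\psi(y)$ is light and $F(\psi(y))\le F(y)$.
\end{lemma}
\begin{proof}
The map $\psi$ is nondecreasing and $1$-Lipschitz. So a nonzero difference $\psi(\theta)-\psi(y(e))$ has the same sign as $\theta-y(e)$ and no larger absolute value. Since $t_i\ge0$, it follows that $X_i(\psi(y),\psi(\theta))\subseteq X_i(y,\theta)$. Therefore
\[ \ell_{\psi(y)}(\psi(\theta))\le\ell_y(\theta)\qquad\text{for all }\theta. \]
Up to finitely many points, $\psi$ is a length-preserving bijection from $\R\setminus Z$ to $\R$. Outside $Z$ we have $\ell_y\le6k+1\le7k$, so $\psi(y)$ is light by continuity.

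Let $m$ be the length of $Z$. On $Z$ we have $\ell_y\ge5k$, so the integral in \eqref{eq:integral} drops by at least $5km$. The linear term grows by at most $3km$, because $\|B_1-B_2-b\|_1\le3k$ and $\|\psi(y)-y\|_\infty\le m$. Thus $H(\psi(y))\le H(y)-2km$.

It remains to bound the change in $\Psi$. The hypothesis gives $H(y)-\inf H\le3G$, whence $m\le3G/(2k)\le R$. It also gives $\Psi(y)\le3G$, whence $y\in Q$. By \eqref{eq:params},
\[ \Psi(\psi(y))-\Psi(y)\le\mu n(Rm+m^2/2)+\kappa m\le3\kappa m\le km. \qedhere \]
\end{proof}

\subsection{Convergence of a Stage}

We now treat both modes. Write $D(y,q)=H(y)-H(q)-\ip{\nabla H(q)}{y-q}\ge0$.

\begin{claim}\label{claim:smooth}
The gradient $\nabla H$ is $8$-Lipschitz in the Euclidean norm. In particular, $D(y,q)\le4\|y-q\|_2^2$.
\end{claim}
\begin{proof}
Change one price $y(e)$ by $\lambda$, and condition on all noise other than $\xi(e)$. By Fact~\ref{fact:greedy}(b) and the density bound, $S_i(y)$ changes with probability at most $2|\lambda|$, and then in two coordinates. So $\nabla H$ changes by at most $8|\lambda|$ in the $\ell_1$ norm. Hence $\nabla H$ is Lipschitz, and almost everywhere its Jacobian is a symmetric matrix whose columns have $\ell_1$ norm at most $8$. Such a matrix has spectral norm at most $8$.
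\end{proof}

Call a stage \emph{valid} if, at its start, $\|b\|_1\le k$ and $b=x_1-x_2$, where $x_i$ is a convex combination of bases of $\M_i$ with $\gap_i(a_i+s_iy_0,x_i)\le6r\Lambda$.

\begin{lemma}\label{lem:stage}
The following hold in a valid stage.
\begin{enumerate}
\item[(a)] At all times $F(y)\le\inf H+3G$ and $y\in Q$.
\item[(b)] The stage changes $b$ by at most $3\kappa$ in the $\ell_1$ norm.
\item[(c)] Let $y$ and $y'$ be the prices before and after Line~\ref{line:move}. The sum of $D(y,q)+D(y',q)$ over the $T$ steps is at most $6G$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $A=\ip{a_1}{x_1}+\ip{a_2}{x_2}$. Noise changes each $f_i$ by at most $r\Lambda$. Since $b=x_1-x_2$, we get $H\ge A-2r\Lambda$ everywhere and $H(y_0)\le A+14r\Lambda$. So $F(y_0)=H(y_0)\le\inf H+G$. The minimizer $y^*$ of $F$ over $\R^V$ therefore has $\Psi(y^*)\le G$ and lies in $Q$. Consider the potential
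\[ \Phi(y,z)=F(y)-F(y^*)+8\alpha^2(1+2\alpha)\|z-y^*\|_2^2. \]
The last coefficient is at most $\mu/2$ and $F$ is $\mu$-strongly convex, so $\Phi(y_0,y_0)\le2G$.

Suppose a step takes $(y,z)$ to $(y',z')$ before the collapse. Let $h(x)=H(q)+\ip{\nabla H(q)}{x-q}$. As $y'-q=\alpha(z'-z)$, Claim~\ref{claim:smooth} and the convexity of $\Psi$ give
\begin{align*}
F(y')+D(y',q)&=h(y')+\Psi(y')+2D(y',q)\\
&\le(1-\alpha)\big(F(y)-D(y,q)\big)+\alpha\big(h(z')+\Psi(z')+8\alpha\|z'-z\|_2^2\big).
\end{align*}
The function minimized on Line~\ref{line:prox} is strongly convex with modulus $16\alpha+\mu=16\alpha(1+2\alpha)$. Compare its values at $z'$ and $y^*$, using $h\le H$ and $\|g-\nabla H(q)\|_1\le\delta$. This gives
\[ h(z')+\Psi(z')+8\alpha\|z'-z\|_2^2\le F(y^*)+8\alpha\|z-y^*\|_2^2-8\alpha(1+2\alpha)\|z'-y^*\|_2^2+2R\delta. \]
Since $(1-\alpha)(1+2\alpha)\ge1$, the two inequalities combine to
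\begin{equation}\label{eq:descent}
\Phi(y',z')\le(1-\alpha)\Phi(y,z)+2\alpha R\delta-\tfrac12D(y,q)-D(y',q).
\end{equation}

We have $R\delta\le G$, so $\Phi(y,z)\le2G$ implies $\Phi(y',z')\le2G$. In that case $F(y')\le F(y_0)+2G\le\inf H+3G$, and by Lemma~\ref{lem:collapse} a collapse does not increase $\Phi$. By induction, $F(y)\le\inf H+3G$ at all times. This forces $\Psi(y)\le3G$ and $y\in Q$, which proves (a). Summing \eqref{eq:descent} proves (c), because $2T\alpha R\delta\le G$.

After $T$ steps, $\Phi\le2Gn^{-5}+2R\delta=\tO(n^{-4})$. Strong convexity gives $\|y-y^*\|_2=\tO(n^{-1})$, and so $\|\nabla H(y)-\nabla H(y^*)\|_1=\tO(n^{-1/2})$. Also, $-\nabla H(y^*)$ is a subgradient of $\Psi$ at a point of $Q$, so its $\ell_1$ norm is at most $\mu nR+\kappa\le2\kappa$. The change in $b$ is the last batch's estimate of $\nabla H(y)$. Its norm is at most $2\kappa+\tO(n^{-1/2})+\delta\le3\kappa$, as $\kappa\ge1/(3J)$.
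\end{proof}

\begin{corollary}\label{cor:valid}
Every stage is valid, and $\|b\|_1\le k$ at the end. In anchored mode, $y$ is light at the start and at the end of every step.
\end{corollary}
\begin{proof}
Stage $0$ is valid by \eqref{eq:promise}. After $j$ valid stages, $\|b\|_1\le3j\kappa\le k$. For the next stage take $x_i=\bar S_i(y)$ from the last batch. Its gap for the weights $a_i+s_iy$ is at most $2r\Lambda$ before Line~\ref{line:double}, and at most $4r\Lambda+2r\le6r\Lambda$ after it.

For lightness, by Lemma~\ref{lem:collapse} we need only check the start of a stage. The set $X_i(0,\theta)$ lies inside $B_i$ or is disjoint from it, so $y=0$ has load zero. For a fixed noise vector, Line~\ref{line:double} doubles $y$ and at least doubles $t_i$. So the new load at $2\theta$ is at most the old load at $\theta$.
\end{proof}

\subsection{Rounding}\label{sec:round}

Let $v_i^j=2^{-j}(a_i+s_iy)$, evaluated at the end of stage $j$, and let $\eta_j=2^{-j}n^2$. Sort $V$ by decreasing $v_i^j$, and cut the order wherever consecutive values differ by more than $\eta_j$. Call the pieces \emph{$i$-clusters}. The bipartite multigraph $\Gamma_j$ has a node for each $1$-cluster and each $2$-cluster. Each element of $V$ is an edge joining its two clusters.

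\begin{lemma}\label{lem:forest}
With probability $1-\tO(n^{-3})$, the graph $\Gamma_{J-1}$ is a forest.
\end{lemma}
\begin{proof}
For $j'>j$, Lemma~\ref{lem:stage}(a) gives $\|v_i^{j'}-v_i^j\|_\infty\le\sum_{h>j}2^{-h}(R+1)\le\eta_j/4$. A cut made at stage $j$ thus keeps width more than $\eta_j/2\ge\eta_{j'}$. So $\Gamma_{j'}$ arises from $\Gamma_j$ by splitting nodes.

The prices cancel in $c^j:=v_1^j+v_2^j$. Indeed, $c^0$ is the sum of the two input weights, and
\begin{equation}\label{eq:sum}
c^j=c^0+\sum_{h=1}^j2^{-h}\chi_1u_h.
\end{equation}
For a cycle $C$, let $c^j[C]$ be the alternating sum of $c^j$ along its edges. If $C$ is a cycle of $\Gamma_j$, then $|c^j[C]|\le2n\eta_j$. To see this, pair the terms of $v_i^j$ at the $i$-clusters on $C$, and note that the diameters of all $i$-clusters sum to at most $n\eta_j$.

Suppose that $\Gamma_j$ has no cycle of length at most $p$, where $p$ is a power of two. Then it has at most $(2n)^4$ cycles of length at most $2p$. For $p=1$ this is clear. Otherwise, cut such a cycle into four paths of length at most $p/2$; each path is determined by its ends. The vectors $u_{j+1},u_{j+2},\dots$ are independent of everything up to stage $j$. So for each of these cycles, $c^{j+L}[C]$ has conditional density at most $2^{j+1}$, and
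\[ \Pr\big[\,|c^{j+L}[C]|\le2n\eta_{j+L}\big]\le8n^32^{-L}\le8n^{-7}. \]
With probability $1-O(n^{-3})$, none of them is a cycle of $\Gamma_{j+L}$. On the other hand, a cycle of $\Gamma_{j+L}$ of length at most $2p$ is a closed trail in $\Gamma_j$. This trail cannot repeat a node, as it would then contain a cycle of length at most $p$. So it is one of the cycles just excluded, and $\Gamma_{j+L}$ has no cycle of length at most $2p$.

Start with $j=0$ and $p=1$, and apply this $\lceil\log_2n\rceil$ times. No cycle has more than $n$ edges.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:meta}]
We describe \textsc{Glue}, assuming that $\Gamma_{J-1}$ is a forest. Let $C_1,C_2,\dots$ be the final $i$-clusters, in decreasing order. In the weights $a_i+s_iy$ they are more than $n^2>2\Lambda$ apart, so noise does not change their order. By Fact~\ref{fact:greedy}(a), each of the $N$ bases of $\M_i$ in the last batch meets $C_h$ in a basis of the minor $(\M_i/(C_1\cup\dots\cup C_{h-1}))|C_h$.

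Now assign to every cluster an index in $\{1,\dots,N\}$. Let $S_i$ agree on each $i$-cluster with the sampled basis of that index. Whatever the indices, $S_i$ is a basis of $\M_i$ that contains a basis of each $C_1\cup\dots\cup C_h$. It is therefore $v_i$-maximum, where $v_i$ replaces $v_i^{J-1}$ on each cluster by its largest value there. This changes each weight by at most $n\eta_{J-1}\le1/2$. With \eqref{eq:sum}, we obtain $\|v_1+v_2-c^0\|_\infty\le2$.

It remains to choose the indices. For an element $e$, the fractions of samples containing $e$ in the two matroids differ by $|b(e)|$. So two uniform indices for the ends of $e$ can be coupled so that $e\in S_1\sd S_2$ with probability $|b(e)|$. Root each tree, give the root a uniform index, and draw the index of each child from this coupling, given its parent. Every index is then uniform, and $\E|S_1\sd S_2|=\|b\|_1\le k$ by Corollary~\ref{cor:valid}. \textsc{Glue} finds an assignment minimizing $|S_1\sd S_2|$ by dynamic programming on the forest.
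\end{proof}

\subsection{Number of Rounds}

Only the batches make queries. We show that a batch near a light point is cheap.

\begin{claim}\label{claim:stable}
If $y$ is light and $\|q-y\|_\infty\le1$, then $\E\exp\big(\rho_i(X_i(q,\theta))/2\big)\le\exp(81k)$ for all $i$ and $\theta$.
\end{claim}
\begin{proof}
The function $t\mapsto\Pr[\xi(e)>t]+1/(2n-1)$ is proportional to $\exp(-t)$ on $[0,\Lambda]$ and constant on either side. It thus changes by a factor of less than $3$ over a unit interval. Hence
\[ \tfrac13\Pr[e\in X_i(q,\theta)]\le\Pr[e\in X_i(y,\theta)]+1/n. \]
Let $X'$ keep each element of $X_i(q,\theta)$ independently with probability $1/3$. Applying Fact~\ref{fact:submod}(a) inside $B_i$ and then outside it gives $\E\rho_i(X')\ge\frac19\E\rho_i(X_i(q,\theta))$. Both $X'$ and $X_i(y,\theta)$ have independent coordinates, so they can be coupled with $\E|X'\setminus X_i(y,\theta)|\le1$. Therefore $\ell_q(\theta)\le9(\ell_y(\theta)+2)\le81k$.

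Write $X=X_i(q,\theta)$. Apply Fact~\ref{fact:submod}(b) first to $X\setminus B_i$, and then to $\E[\rho_i(X)\mid X\cap B_i]$ as a function of $X\cap B_i$. Since $\exp(0.5)-1\le0.65$ and $\exp(0.65)-1\le1$, we get
\[ \E\exp(\rho_i(X)/2)\le\E\exp\big(0.65\,\E[\rho_i(X)\mid X\cap B_i]\big)\le\exp(\E\rho_i(X)). \qedhere \]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rounds}]
By Corollary~\ref{cor:valid}, each batch is taken either at a light point $y$, or at a point $(1-\alpha)y+\alpha z$ with $y$ light and $y,z\in Q$. Since $2\alpha R\le1$, Claim~\ref{claim:stable} applies to this point. Call it $q$.

Consider one fresh noise vector, an element $e$, and the level set $U$ of $w_i^q$ with threshold $w_i^q(e)$. Conditioning on $\xi(e)$ fixes $\theta=s_iw_i^q(e)$ and leaves the other noise unchanged. Moreover, $\rank_i(U)-|B_i\cap U|\le\rho_i(X_i(q,\theta)\setminus\{e\})+1$. By Claim~\ref{claim:stable}, Markov's inequality, and a union bound, this is at most $162k+O(\log n)$ for all elements and all samples of the run, with probability $1-n^{-3}$.

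We process the samples of a batch in parallel, using Lemma~\ref{lem:warm} with $B=B_i$. A batch then takes $\tO(k^{1/3})$ rounds, and there are $J(2T+1)=\tO(\sqrt{nr}/k)$ batches.
\end{proof}

\subsection{Exact and Approximate Algorithms}\label{sec:final}

We return to arbitrary matroids. Suppose first that $r$ is known, and truncate both matroids to rank $r$, so that they have a common basis.

\begin{corollary}\label{cor:halving}
Given $r$ and $\Delta\in[1,r]$, a common independent set of size at least $r-\Delta$ can be found in $\tO(\sqrt{nr}/\Delta^{2/3})$ rounds with probability $1-\tO(n^{-3})$.
\end{corollary}
\begin{proof}
Find bases $B_1,B_2$ by Lemma~\ref{lem:warm} with $B=\emptyset$. This takes $\tO(r^{1/3})$ rounds, which is within the bound. Start with $k=r$. Run Algorithm~\ref{alg:main} in anchored mode and replace $B_1,B_2$ by its output. If $k\le\Delta$, return $B_1\cap B_2$; otherwise repeat with $\lceil k/2\rceil$ in place of $k$. Lemma~\ref{lem:meta} gives correctness. The costs in Lemma~\ref{lem:rounds} sum to the stated bound, as the last value of $k$ is at least $\Delta/2$.
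\end{proof}

As in~\cite{BT}, we handle an unknown $r$ by running all $n$ guesses side by side. A run is dropped if one of its operations is undefined, or if a query shows that its output is not a common independent set.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Each run applies Corollary~\ref{cor:halving} with $\Delta=\min\{r,(nr)^{3/10}\}$ for its guess of $r$, except that it takes the empty set if $\Delta=r$. It then applies Fact~\ref{fact:augment}(a) repeatedly in the original matroids. We stop as soon as any run certifies optimality, so the answer is always correct. One more run augments from the empty set, which guarantees termination. With high probability, the run with the right guess ends within $\tO((nr)^{1/2-1/5}+(nr)^{3/10})=\tO((nr)^{3/10})$ rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
If $\eps n<1$, use Theorem~\ref{thm:exact}. Otherwise apply Corollary~\ref{cor:halving} with $\Delta=\eps n$ to every guess that is at least $\Delta$. Stop all runs after $\tO(n/\Delta^{2/3})=\tO(n^{1/3}/\eps^{2/3})$ rounds and return the largest set found. If $r<\eps n$, the empty set already suffices.
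\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Bli} J. Blikstad. Sublinear-round parallel matroid intersection. ICALP 2022.
\bibitem{BT} J. Blikstad and T.-W. Tu. Efficient matroid intersection via a batch-update auction algorithm. arXiv:2410.14901, 2024.
\bibitem{Bru} R. A. Brualdi. Comments on bases in dependence structures. \emph{Bull. Austral. Math. Soc.} 1, 1969.
\bibitem{CCK} D. Chakrabarty, Y. Chen, and S. Khanna. A polynomial lower bound on the number of rounds for parallel submodular function minimization and matroid intersection. arXiv:2111.07474, 2021.
\bibitem{CGJS} D. Chakrabarty, A. Graur, H. Jiang, and A. Sidford. Parallel submodular function minimization. arXiv:2309.04643, 2023.
\bibitem{CLSSW} D. Chakrabarty, Y. T. Lee, A. Sidford, S. Singla, and S. C. Wong. Faster matroid intersection. FOCS 2019.
\bibitem{CVZ} C. Chekuri, J. Vondr\'ak, and R. Zenklusen. Dependent randomized rounding for matroid polytopes and applications. arXiv:0909.4348, 2009.
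\bibitem{DBW} J. Duchi, P. Bartlett, and M. Wainwright. Randomized smoothing for stochastic optimization. \emph{SIAM J. Optim.} 22, 2012.
\bibitem{FGT} S. Fenner, R. Gurjar, and T. Thierauf. Bipartite perfect matching is in quasi-NC. STOC 2016.
\bibitem{FZ} S. Fujishige and X. Zhang. An efficient cost scaling algorithm for the independent assignment problem. \emph{J. Oper. Res. Soc. Japan} 38, 1995.
\bibitem{GGR} S. Ghosh, R. Gurjar, and R. Raj. A deterministic parallel reduction from weighted matroid intersection search to decision. SODA 2022.
\bibitem{GT} R. Gurjar and T. Thierauf. Linear matroid intersection is in quasi-NC. STOC 2017.
\bibitem{HK} C.-C. Huang and Y. Kobayashi. Auction-based algorithms for matroid intersection: near-linear query complexity and constant-pass semi-streaming. arXiv:2609.38685, 2026.
\bibitem{KV} A. Kalai and S. Vempala. Efficient algorithms for online decision problems. \emph{J. Comput. Syst. Sci.} 71, 2005.
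\bibitem{KUW} R. Karp, E. Upfal, and A. Wigderson. The complexity of parallel search. \emph{J. Comput. Syst. Sci.} 36, 1988.
\bibitem{KPS1} S. Khanna, A. Putterman, and J. Song. On the parallel complexity of finding a matroid basis. FOCS 2025.
\bibitem{KPS2} S. Khanna, A. Putterman, and J. Song. An $\tO(n^{3/7})$ round parallel algorithm for matroid bases. ICALP 2026.
\bibitem{KPS3} S. Khanna, A. Putterman, and J. Song. A near-optimal parallel algorithm for finding matroid bases. Preprint, 2026.
\bibitem{Nes} Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. \emph{Soviet Math. Dokl.} 27, 1983.
\bibitem{Sch} A. Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\bibitem{SI} M. Shigeno and S. Iwata. A dual approximation approach to weighted matroid intersection. \emph{Oper. Res. Lett.} 18, 1995.
\bibitem{Ter} T. Terao. A faster auction algorithm for weighted matroid intersection. arXiv:2610.00920, 2026.
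\bibitem{Tse} P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.
\bibitem{Tu} T.-W. Tu. Subquadratic weighted matroid intersection under rank oracles. ISAAC 2022.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:basis}}\label{app:basis}

We claim no novelty for this lemma. The proof uses the idea of~\cite{KPS1} of peeling off the elements that are likely to lie in the first circuit of a random order. The algorithm works in phases, each of which contracts an independent set or deletes elements spanned by the rest. We show that a phase on $m$ elements takes $O(m^{1/3})$ rounds and removes $\Omega(m/\log n)$ elements in expectation. A ground set of constant size is solved in one round. By Markov's inequality, $O(\log^2n)$ phases then suffice with probability $1-n^{-c}$.

\paragraph{Peeling.}
Give the elements independent uniform arrival times in $[0,1]$. For a set $U$, let $U_t$ be its part that has arrived by time $t$. For $e\in U$, let $\mathcal E(U,e)$ be the event that, for some $t\le1/2$, the set $U_t\setminus\{e\}$ is independent and $U_t\cup\{e\}$ is dependent. This event does not depend on the time of $e$, and it can be tested in one round.

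Start with $U$ equal to the ground set, and repeat the following round with $n^4$ samples of the times. If $U_{1/2}$ is independent in at least a quarter of the samples, stop. Otherwise remove from $U$ the set $P$ of all $e$ for which $\mathcal E(U,e)$ has empirical frequency at least $3/(64n)$. Except with exponentially small probability, all frequencies are accurate to within $1/(64n)$. So $\Pr[\mathcal E(U,e)]$ is at least $1/(32n)$ for $e\in P$ and at most $1/(16n)$ for $e\in U\setminus P$.

If the first circuit of $U$ appears by time $1/2$, then $\mathcal E(U,e)$ holds for each of its elements. Hence, for $t\le1/2$,
\begin{equation}\label{eq:peel}
\Pr[\,U_t\text{ is dependent and }P_t\text{ is independent}\,]\le1/16.
\end{equation}
Let $P^1,P^2,\dots$ be the removed sets, and let $\beta_j(t)=\Pr[P^j_t\text{ is dependent}]$. In a round that does not stop, $U_{1/2}$ is dependent with probability at least $2/3$, so $\beta_j(1/2)>1/2$ by \eqref{eq:peel}. Choose $t_j<1/2$ with $\beta_j(t_j)=1/2$. The sets $P^j$ and $P^{j+1}$ are disjoint, so \eqref{eq:peel} also gives $\beta_{j+1}(t_j)\le1/8$. By Cauchy--Schwarz, $\beta_{j+1}'(t)\le\sqrt{|P^{j+1}|/(t(1-t))}$. Integrating,
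\[ 3/8\le2\sqrt{2|P^{j+1}|}\,\big(\sqrt{t_{j+1}}-\sqrt{t_j}\big). \]
Thus $\sum_j|P^j|^{-1/2}=O(1)$, while $\sum_j|P^j|\le m$. By H\"older's inequality, there are $O(m^{1/3})$ rounds.

\paragraph{Progress.}
If the final $U$ has at least $m/2$ elements, then $U_{1/2}$ is an independent set of size at least $m/5$ with constant probability. We find such a set by sampling and contract it.

Otherwise at least $m/2$ elements were peeled. Mark each element independently with probability $\lambda=1/(8\ln(32n))$, and let $A$ be the set of marked elements that arrive after time $1/2$. Draw $A$ once, and then draw $n^4$ samples of the times from their conditional law given $A$. For a peeled element $e$, write $\mathcal E$ for the event $\mathcal E(U,e)$ of the round that removed it. Delete $e$ if $e\in A$ and $\mathcal E$ occurs in some sample. Every deleted element is spanned by a set disjoint from $A$, so the rank is unchanged.

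Fix a peeled $e$ and let $A'=A\setminus\{e\}$. The law of the times given $\mathcal E$ has relative entropy at most $\ln(32n)$ with respect to their product law. By Shearer's inequality, the marks together with the times of the marked elements have relative entropy at most $\lambda\ln(32n)=1/8$. By Pinsker's inequality, conditioning on $\mathcal E$ moves the law of $A'$ by at most $1/4$ in total variation. The values of $A'$ with $\Pr[\mathcal E\mid A']<\Pr[\mathcal E]/4$ have probability at most $1/4$ given $\mathcal E$, and so at most $1/2$ unconditionally. The event $e\in A$ has probability $\lambda/2$ and is independent of $(\mathcal E,A')$. Hence $e$ is deleted with probability at least $\lambda/5$. \qed

\section{Parallel Weighted Matroid Intersection}

Here we run Algorithm~\ref{alg:main} without anchors or collapses, with all signs $\chi_i(e)=1$. Lemma~\ref{lem:meta} still applies, but we need a replacement for Lemma~\ref{lem:rounds}.

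\begin{claim}\label{claim:recourse}
For fixed $y,q$ and a common noise vector, $\E|S_i(q)\setminus S_i(y)|\le3\sqrt{nD(y,q)}$.
\end{claim}
\begin{proof}
Expanding the definition gives $D(y,q)=\sum_i\E[w_i^y(S_i(y))-w_i^y(S_i(q))]$, and both terms are nonnegative. Fix $i$ and put $w=w_i^y$. For an element $e$ that is neither a loop nor a coloop, let $m_e=\max_{B\not\ni e}w(B)-\max_{B\ni e}w(B)$, where $B$ ranges over bases. Given the other noise, $m_e$ is a translate of $\xi(e)$. So $\Pr[0\le m_e\le\lambda]\le2\lambda$.

By Brualdi's exchange theorem~\cite{Bru}, there is a bijection $\pi$ from $S_i(q)\setminus S_i(y)$ to $S_i(y)\setminus S_i(q)$ such that replacing $\pi(e)$ by $e$ in $S_i(y)$ gives a basis. Then $0\le m_e\le w(\pi(e))-w(e)$, so these $m_e$ sum to at most $w(S_i(y))-w(S_i(q))$. Splitting the elements according to whether $m_e\le\lambda$ gives $\E|S_i(q)\setminus S_i(y)|\le2n\lambda+D(y,q)/\lambda$. Now optimize over $\lambda>0$.
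\end{proof}

\begin{lemma}\label{lem:wrounds}
Without anchors, Algorithm~\ref{alg:main} can be implemented in $\tO\big(r^{1/3}+Tn^{1/6}+T^{5/6}(nr)^{1/6}\big)$ rounds, with probability $1-\tO(n^{-3})$.
\end{lemma}
\begin{proof}
A stage visits a sequence of points $y_0,q_0,y_1,\dots,q_{T-1},y_T$. Draw the noise for all its batches in advance, and compute all the bases at $y_0$ in $\tO(r^{1/3})$ rounds. Whenever we move to the next point, update the bases of the batches not yet used. For this we apply Lemma~\ref{lem:warm} with the old basis as $B$. By Fact~\ref{fact:greedy}(a), a move between $y$ and $q$, in either direction, has $d\le|S_i(q)\setminus S_i(y)|$.

The points visited so far are independent of the unused noise. Changing one noise coordinate changes $|S_i(q)\setminus S_i(y)|$ by at most $2$. By Claim~\ref{claim:recourse}, McDiarmid's inequality, and a union bound, every update has $d\le3\sqrt{nD(y,q)}+O(\sqrt{n\log n})$. A move therefore costs $\tO(n^{1/6}(D(y,q)+1)^{1/6})$ rounds. By Lemma~\ref{lem:stage}(c), the $2T$ values of $D$ sum to $\tO(r)$. Concavity gives the bound for one stage, and there are $J=\tO(1)$ stages.
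\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
Delete the elements of negative weight and compute $r$ by Theorem~\ref{thm:exact}. Add $r$ elements of weight zero that are free in both matroids, and truncate to rank $r$. The task is now to find a common basis that is heaviest for the input weights $w$. Put $k=\lceil(nr)^{7/22}\rceil$. If $r<k$ or $\log W>n$, find maximum bases for $w_1=w$ and $w_2=0$ and apply Fact~\ref{fact:augment}(b) at most $r$ times. This is within the bound, so assume that neither case holds.

A \emph{$\zeta$-solution} consists of weights with $w\le w_1+w_2\le w+\zeta$ and a common basis that is $w_i$-maximum in $\M_i$ for both $i$. The added elements, with $w_1=W$ and $w_2=0$, form a $W$-solution. The basis of a $\zeta$-solution is within $\zeta r$ of the optimum, so it is optimal once $\zeta<1/r$. It thus suffices to turn a $2\zeta$-solution into a $\zeta$-solution, $O(\log(Wr))$ times.

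Given a $2\zeta$-solution, set $a_1=(4/\zeta)w_1$ and $a_2=(4/\zeta)(w-w_1)$. Its basis has gap $0$ for $a_1$ and gap at most $8r$ for $a_2$, so \eqref{eq:promise} holds. Run Algorithm~\ref{alg:main}, and put $w_1'=(\zeta/4)v_1$ and $w_2'=(\zeta/4)(v_2+2)$. By Lemma~\ref{lem:meta}, we have $w\le w_1'+w_2'\le w+\zeta$, each $S_i$ is $w_i'$-maximum, and $|S_1\sd S_2|\le k$. At most $k$ applications of Fact~\ref{fact:augment}(b) now give a $\zeta$-solution.

Finally, $T=\tO((nr)^{2/11})\le\tO(k)\le\tO(r)$. The bound of Lemma~\ref{lem:wrounds} is therefore $\tO(r^{1/3}+T^{5/6}(nr)^{1/6})=\tO((nr)^{7/22})$ per scale. There are $O(n)$ scales, so all of them succeed with high probability.
\end{proof}

\end{document}
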